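# Adversarial Learning with Additive Error: A √(n/log n) Threshold for Boolean Linear Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

Lowd and Meek showed that an adversary with membership queries and one example of each class can evade a linear classifier on $n$ Boolean features while changing at most twice as many features as necessary. We determine how far this guarantee can be improved. Suppose that $k$ changes suffice and that the adversary must waste fewer than $d$ changes. For large $n$ and $1\le d\le k\le n/4$, the worst-case number of queries is

$$\exp\Theta\Big(\frac kd\ln\Big(1+\frac{n}{kd}\Big)+\ln n\Big).$$

With no bound on $k$, the exponent is $\Theta(n/d^2+\ln n)$, so the best additive error attainable with polynomially many queries has order $\sqrt{n/\log n}$. The lower bounds hold for randomized adversaries who know the sign of every weight. The upper bounds allow arbitrary real weights of unknown sign, and the one without $k$ extends to every Lipschitz cost function. We also show that the whole decision boundary can be recovered to the same accuracy when the signs are known, and that this takes exponentially many queries when they are not.

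## 1 Introduction

> "Force him to reveal himself, so as to find out his vulnerable spots."
>
> – Sun Tzu, *The Art of War* [17]

A spammer who can send test messages through a filter will eventually find a disguise that works. Each word added or removed makes the message less useful, so the spammer wants the cheapest disguise, and the filter's designer wants to know how well that disguise is hidden. Lowd and Meek [10] formalized this as the adversarial classifier reverse engineering (ACRE) problem. For linear classifiers with continuous features, they came arbitrarily close to the minimal cost. For Boolean features, they came within a factor of 2, provided that all changes cost the same.

Later work has mostly enlarged the set of classifiers. Nelson et al. [14] treat classifiers with one convex class over continuous features. Stevens and Lowd [15] prove exponential lower bounds for unions and intersections of linear classifiers. The closest lower bound we know for a single linear constraint is due to Messana et al. [13]: a deterministic algorithm needs $\Omega(n^{1/\epsilon})$ queries to approximate a knapsack problem with hidden weights within $1-\epsilon$. Learning the classifier exactly is also expensive. It takes $n^{\Theta(t)}$ queries for small weights in $\{0,\dots,t\}$, and exponentially many for weights in $\{-1,0,1\}$ [1, 2].

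These results might suggest that a fixed polynomial budget must always leave the adversary a constant fraction above the optimum. In fact, $O(n^6\log n)$ queries suffice to waste at most $(1+\sqrt n)/2$ changes, however large the optimum is. A polynomial budget can reduce the waste to order $\sqrt{n/\log n}$, and we prove that it can go no lower. More generally, we determine the logarithm of the query complexity, up to a constant factor, as a function of the number of features, the optimal cost and the permitted waste (Theorem 4.8). The square-root guarantees also hold for non-uniform and non-linear costs, when waste is measured in units of the most expensive single change.

Our lower bound hides a slightly better set of features among features of nearly equal weight. Hiding a random set in a symmetric function is a familiar technique for value oracles [5, 16]. The main work is to show that no linear classifier is much harder than these. We do so by constructing, for every linear hypothesis, a small set of tests such that any linear classifier passing them agrees with the hypothesis away from its boundary. Exact agreement can require all $2^n$ tests [3]. Turning test sets into query algorithms is a method from exact learning [6, 7], and Messana et al. also alternate between fitting a hypothesis and querying its optimum. To our knowledge, the test sets and the resulting trade-off are new.

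## 2 Problem Definition

The instance space is $X=\{0,1\}^n$. We identify an instance with a subset of $[n]=\{1,\dots,n\}$ and write $u(x)=\sum_{i\in x}u_i$ for a vector $u$. Hamming distance is denoted by $\operatorname{dist}$.

A *linear classifier* $c$ labels $x$ *positive*, $c(x)=1$, when $w(x)>T$. Otherwise it labels $x$ *negative*, $c(x)=0$. The weights and threshold are arbitrary reals. As in [10], the adversary receives a positive instance $x^+$, a negative instance $x^-$ and a cost function $a$, and may query $c$ anywhere in $X$.

The *minimal adversarial cost* is $\mathrm{MAC}(c,a)=\min\{a(x):c(x)=0\}$. The *excess* of a negative instance $x$ is $a(x)-\mathrm{MAC}(c,a)$. Additive guarantees of this kind are considered for continuous features in [14].

A cost function is *$\Lambda$-Lipschitz*, for $\Lambda>0$, if toggling one feature changes it by at most $\Lambda$. A *linear* cost has the form $\sum_i a_i|x_i-x_i^a|$, for an ideal instance $x^a$ and coefficients $a_i>0$. It is Lipschitz with $\Lambda=\max_i a_i$. The *uniform* cost is $\operatorname{dist}(x,x^a)$.

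For positive integers $k$ and $d$, let $Q(n,k,d)$ be the least worst-case number of queries with which a randomized algorithm finds a negative instance of excess less than $d$. The algorithm must succeed with probability at least $2/3$ for every linear classifier, every valid pair $x^+,x^-$, and every uniform cost with $\mathrm{MAC}\le k$. Thus $d=1$ is exact ACRE learning, and $k=n$ imposes no restriction.

Our bounds are expressed through

$$\Phi(k,d)=\frac kd\,\ln\Big(1+\frac n{kd}\Big)\le\frac n{d^2}.$$

This function increases with $k$ and decreases with $d$. Since $\ln(1+Ct)\le C\ln(1+t)$ for $C\ge1$, scaling $k$ or $d$ by a constant changes $\Phi$ by at most a constant factor. All implied constants in this paper are absolute.

We use three known results.

**Tail bound** (Hoeffding [8]). Hypergeometric variables satisfy the Chernoff bounds for the binomial distribution. In particular, if the mean is $\nu>0$, a deviation of at least $\tau$ in a specified direction has probability at most

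$$\exp\big(-\tfrac\tau2\ln(1+\tau/\nu)\big).\tag{1}$$

This form follows from the usual exponents, $(\nu+\tau)\ln(1+\tau/\nu)-\tau$ and $\tau^2/(2\nu)$, because $2t/(2+t)\le\ln(1+t)\le t$.

**Learning from counterexamples** (Maass and Turán [11]). There is a deterministic learner that proposes linear classifiers on $X$ and, after each proposal, receives an instance on which the proposal differs from an unknown linear classifier. However these instances are chosen, it receives $O(n^2\log n)$ of them and runs in time polynomial in $n$.

**Optimal designs** (Kiefer and Wolfowitz [9], with Carathéodory's theorem). Every nonempty finite set $Z\subseteq\mathbb R^m$ has a subset $G$ of $O((m+1)^2)$ points such that $\max_Z|f|\le\sqrt{m+1}\,\max_G|f|$ for every affine function $f$.

## 3 Nearly Symmetric Classifiers

In this section the cost is $a(x)=|x|$, and $1\le d\le k\le n/4$. Put $m=k+d$, and let $c_0$ be the classifier for which $x$ is negative exactly when $|x|\ge m$.

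We perturb $c_0$ in favor of a hidden set $H$ of $k$ features. Define

$$\eta=\frac{d}{k(1-k/n)}\le\frac{4d}{3k},\qquad \Delta_H(x)=|x\cap H|-\frac kn|x|,$$

and let $c_H$ label $x$ negative exactly when

$$|x|+\eta\,\Delta_H(x)\ge m-\tfrac12 .$$

The coefficient of a feature is $1+d/k$ inside $H$ and $1-d/(n-k)$ outside it, so every change helps the adversary. At $x=H$ the left side equals $m$, so $\mathrm{MAC}(c_H,a)\le k$. The pair $x^+=\emptyset$, $x^-=[n]$ is valid for $c_0$ and for every $c_H$.

The perturbation has mean zero at every instance. A query therefore notices it only if its overlap with $H$ is atypical.

**Lemma 3.1.** *For a fixed instance $x$ and a uniformly random $k$-set $H$, we have $\Pr[c_H(x)\ne c_0(x)]\le e^{-\Phi(k,d)/29}$.*

*Proof.* We may assume $x\neq\emptyset$. The variable $|x\cap H|$ is hypergeometric with mean $\nu=k|x|/n$. A disagreement requires it to deviate, in a direction determined by $|x|$, by at least

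$$\tau=\big|\,|x|-m+\tfrac12\,\big|\big/\eta .$$

The numerator is at least $1/2$. It is also at least $|x|/(2m)$. This is immediate for $|x|\le m$, and for $|x|\ge m$ the difference between the two is $(|x|-m)(1-\frac1{2m})\ge0$. Using $m\le2k$, we obtain

$$\tau\ge\frac{3k}{8d},\qquad \frac\tau\nu\ge\frac{n}{2mk\eta}\ge\frac{3n}{16kd}.$$

By (1), the probability is at most $\exp(-(3/16)^2\Phi(k,d))$, and $(3/16)^2>1/29$. □

**Theorem 3.2.** *For $1\le d\le k\le n/4$,*

$$Q(n,k,d)\ge\max\Big\{\tfrac23\,e^{\Phi(k,d)/29}-1,\ k\Big\}.$$

*This holds even if the adversary is told that no change is harmful.*

*Proof.* Consider an algorithm that makes at most $q$ queries, and fix its random bits. Run it against $c_0$, cutting it off if it exceeds $q$ queries. Its queries and output form a list of at most $q+1$ instances that does not depend on $H$.

If $c_H$ agrees with $c_0$ on this list, the run against $c_H$ is identical. Its output is then either positive or of cost at least $k+d$, so it fails. By Lemma 3.1, the success probability for a random $H$ is at most $(q+1)e^{-\Phi(k,d)/29}$. Averaging over the random bits gives the first bound.

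For the second bound, let $x$ be negative exactly when $x\supseteq H$. With its random bits fixed, the algorithm has at most $2^q$ possible outputs. A successful output contains $H$ and has fewer than $2k$ elements. Each output therefore serves at most a fraction $\binom{2k}k/\binom nk\le(2k/n)^k\le2^{-k}$ of the sets $H$. Hence $2^{q-k}\ge2/3$, and $q\ge k$. □

After scaling, these classifiers have integer parameters of $O(\log n)$ bits. Allowing the number of queries to depend polynomially on the encoded size of the classifier, as [10] does, therefore does not avoid the bound.

## 4 Linear Classifiers

We now match Theorem 3.2 for arbitrary linear classifiers. The adversary will maintain a hypothesis $h$ and try to refute it. We need tests that, if passed, show that the true negative class does not reach far beyond that of $h$.

Let $h$ be a nonconstant linear classifier and let $B\subseteq X$. A set $\mathcal T\subseteq X$ is a *$d$-certificate for $h$ on $B$* if the following holds for every linear classifier $c$ that agrees with $h$ on $\mathcal T$: each $x\in B$ is at distance less than $d$ from some $z\in X$ with $h(z)=c(x)$.

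### 4.1 Boundary Slabs

Fix $h$ and a label $\beta\in\{0,1\}$. Complementing and renumbering features preserves distances, so we may assume that

$$h(x)=\beta\iff g(x):=v(x)-\theta\ge0,\qquad v_1\ge v_2\ge\dots\ge v_n\ge0 .$$

Because $X$ is finite, either class can be described by a weak inequality. Because $h$ is nonconstant, $g([n])\ge0$. For each $j$ with $v_j>0$ and each integer $r\ge1$, define the *slab*

$$Z_j^r=\{x\supseteq[j]\ :\ 0\le g(x)<rv_j\},\qquad Z_j=Z_j^1 .$$

Given $x$ with $g(x)<0$, add its missing features in increasing order of index until $g$ becomes non-negative. We call the result $z$ the *lift* of $x$. If $j$ is the last feature added, then

$$z\in Z_j\quad\text{and}\quad z\setminus x\subseteq[j].$$

Thus at most $n$ slabs receive all the lifts.

Let $Z'\subseteq Z_j$ and $\gamma\ge1$. An *$(r,\gamma)$-gauge* for $Z'$ is a nonempty set $G\subseteq Z_j^r$ such that, for every affine $f$ and every $\mu>0$,

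$$0\le f\le\mu\text{ on }G\quad\Longrightarrow\quad f\le\gamma\mu\text{ on }Z'.$$

The *tests* of $G$ are the instances $y$ and $y\setminus R$, for all $y\in G$ and all $R\subseteq[j]$ with $|R|=r$. There are at most $(1+n^r)|G|$ of them.

The tests compare the true scores on $G$ with the true weights of the first $j$ features. We never learn those weights. However, the lift is made of the same features, so the unknown scale cancels.

**Lemma 4.1.** *Suppose a linear classifier $c$ agrees with $h$ on the tests of an $(r,\gamma)$-gauge $G$ for $Z'\subseteq Z_j$. If $c(x)=\beta\ne h(x)$ and the lift $z$ of $x$ lies in $Z'$, with $j$ the last feature added, then $\operatorname{dist}(x,z)\le r\gamma$.*

*Proof.* Write $c(y)=\beta\iff s(y):=u(y)-\theta'\ge0$. We make no assumption on the signs of $u$. Let $D=z\setminus x\subseteq[j]$. If $|D|<r$, there is nothing to prove. Otherwise choose $R\subseteq D$ of size $r$ minimizing $u(R)$, and put $\mu=u(R)$.

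For $y\in G$ we have $g(y)\ge0$ and $g(y\setminus R)\le g(y)-rv_j<0$. Agreement on the tests gives $s(y)\ge0$ and $s(y)-\mu<0$. Hence $\mu>0$, and the gauge property gives $s(z)\le\gamma\mu$.

Averaging over the $r$-subsets of $D$ shows that $u(D)\ge|D|\mu/r$. Therefore

$$0\le s(x)=s(z)-u(D)\le(\gamma-|D|/r)\,\mu ,$$

and so $|D|\le r\gamma$. □

This already gives certificates of polynomial size.

**Theorem 4.2.** *For every nonconstant linear classifier $h$, there is a set of $O(n^4)$ instances that is a $d$-certificate for $h$ on $X$ for all $d>(1+\sqrt n)/2$.*

*Proof.* A nonempty slab $Z_j$ has at most $n-1$ free coordinates. Let $G\subseteq Z_j$ be the set of $O(n^2)$ points given by the Kiefer–Wolfowitz theorem. If $0\le f\le\mu$ on $G$, then $|f-\mu/2|\le\sqrt n\,\mu/2$ on $Z_j$. So $G$ is a $(1,(1+\sqrt n)/2)$-gauge for $Z_j$.

Take the tests of these gauges for all $j$ and both labels. If $h(x)=c(x)$, use $z=x$. Otherwise apply Lemma 4.1 with $\beta=c(x)$. □

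### 4.2 Smaller Gauges

Theorem 4.2 uses nothing about a slab except its dimension. For general symmetric convex bodies, Barvinok [4] obtains approximations within a factor $O(\sqrt{n/t})$ using about $n^t$ points. That falls short of our lower bound by a factor of $\sqrt{\log n}$, and it does not take advantage of a small $k$. To close both gaps, we use the fact that a slab is cut out of the cube by a single weight vector.

We first treat a knapsack constraint. Given non-negative weights $v$ and a budget $b\ge0$, call a set $F$ *light* if $v(F)\le b$. The next lemma finds a few light sets that control every linear function on all small light sets. Its proof uses the standard change-of-measure method for bounding tail probabilities from below.

**Lemma 4.3.** *Let $J$ be a set of at most $n$ features, and let $\ell\ge1$ and $\kappa\ge256$. There is a family $\mathcal F$ of $O(n^2)\,e^{O(\Phi(\ell,\kappa))}$ light subsets of $J$ with the following property. For all $\xi\in\mathbb R^J$ and $M>0$, if $|\xi(F)|\le M$ for every $F\in\mathcal F$, then $|\xi(Y)|\le\kappa M$ for every light $Y\subseteq J$ with $|Y|\le\ell$.*

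*Such a family can be produced, with probability at least $1-\delta$, from $O(n^2+\ln(1/\delta))\,e^{O(\Phi(\ell,\kappa))}$ samples of an explicit product distribution.*

*Proof.* Delete all features with $v_i>b$, since no light set contains them. Put $\pi_i=\min\{\frac12,\frac b{nv_i}\}$, with $\pi_i=\frac12$ when $v_i=0$. Then

$$\sum_i\pi_iv_i\le b,\qquad\sum_{i\in Y}\frac1{\pi_i}\le2|Y|+n\le3n\quad\text{for every light }Y.\tag{2}$$

A *sample* $F$ contains each feature $i$ independently with probability $\pi_i$. A sample with $v(F)\le8b$ can be cut into at most 16 light pieces. To do so, fill the pieces one at a time, and start a new piece only when the next feature does not fit. Any two consecutive pieces then weigh more than $b$ together. Let $\mathcal F$ consist of all singletons and the pieces of all such samples among $N$ independent draws.

By scaling, assume $M=1$. Call $\xi$ *bad* if $|\xi_i|\le1$ for all $i$, but $|\xi(Y)|>\kappa$ for some light $Y$ with $|Y|\le\ell$. Define

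$$E_\xi=\{F:\ v(F)\le8b,\ |\xi(F)|>16\}.$$

A sample in $E_\xi$ has a piece on which $|\xi|$ exceeds 1. It therefore suffices that the samples meet $E_\xi$ for every bad $\xi$.

Fix a bad $\xi$ and a corresponding $Y$. By negating $\xi$ if necessary and shrinking $Y$, we may assume that $0<\xi_i\le1$ on $Y$ and $\xi(Y)>\kappa$. Let $t=128/\kappa\le1/2$. Obtain $F'$ from a sample $F$ by adding each element of $Y$ independently with probability $t$.

The difference $S=\xi(F')-\xi(F)$ is a sum of independent variables with values in $[0,1]$. Its mean is at least $t\kappa/2=64$, and its variance is at most its mean. Chebyshev's inequality gives $\Pr[S\le32]\le4/\mathbb E S\le1/16$. Also $\mathbb E\,v(F')\le2b$, so $\Pr[v(F')>8b]\le1/4$. Outside these two events, at least one of $F$ and $F'$ lies in $E_\xi$. Hence

$$\Pr[F\in E_\xi]\ge\tfrac14\quad\text{or}\quad\Pr[F'\in E_\xi]\ge\tfrac14.\tag{3}$$

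Let $K$ be the Kullback–Leibler divergence of the law of $F'$ from that of $F$. For $i\in Y$, the inclusion probability in $F'$ is $\pi_i'=\pi_i+t(1-\pi_i)$. The contribution of feature $i$ to $K$ is at most the symmetrized divergence,

$$(\pi_i'-\pi_i)\ln\frac{\pi_i'(1-\pi_i)}{\pi_i(1-\pi_i')}=t(1-\pi_i)\ln\Big(1+\frac t{(1-t)\pi_i}\Big)\le t\ln\Big(1+\frac{2t}{\pi_i}\Big).$$

Jensen's inequality and (2) now give

$$K\le t|Y|\ln\Big(1+\frac{6tn}{|Y|}\Big)\le t\ell\ln\Big(1+\frac{6tn}\ell\Big)=:K_0=O(\Phi(\ell,\kappa)).$$

By the data processing inequality,

$$K\ge\Pr[F'\in E_\xi]\,\ln\frac1{\Pr[F\in E_\xi]}-\ln2 .$$

In either case of (3), it follows that $\Pr[F\in E_\xi]\ge\rho:=e^{-4K_0}/16$.

With $v$ and $b$ fixed, each event $E_\xi$ is determined by two linear threshold functions on the cube. There are $2^{O(n^2)}$ such functions, and hence $2^{O(n^2)}$ distinct events. The probability that some event is missed is at most $2^{O(n^2)}e^{-\rho N}$. This is at most $\delta$ for some $N=O(n^2+\ln(1/\delta))/\rho$. □

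A slab has two sides, so we cannot simply add or remove light sets and expect to stay inside it. We compensate by spreading a fractional correction over all the free features. The next lemma, an application of systematic sampling [12], converts such fractional points back into instances. We extend $g$ affinely to $[0,1]^n$.

**Lemma 4.4.** *Let $v_j>0$. Suppose $p\in[0,1]^n$ has $p_1=\dots=p_j=1$ and $v_j\le g(p)\le2v_j$. Then $p$ is a convex combination of at most $n$ instances of $Z_j^3$.*

*Proof.* For $i\ge j$, let $P_i=p_{j+1}+\dots+p_i$, and let $U$ be uniform in $[0,1)$. Define $y_i=1$ for $i\le j$, and

$$y_i=\lfloor P_i+U\rfloor-\lfloor P_{i-1}+U\rfloor\quad\text{for } i>j.$$

Then $y\in X$ and $\mathbb E\,y=p$. As $U$ varies, $y$ takes at most $n-j+1$ values.

The errors $\epsilon_i=\lfloor P_i+U\rfloor-P_i$ lie in $(-1,1)$, and $\epsilon_j=0$. Setting $v_{n+1}=0$ and summing by parts,

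$$|g(y)-g(p)|=\Big|\sum_{i>j}(v_i-v_{i+1})\epsilon_i\Big|<v_j .$$

Hence $0<g(y)<3v_j$. □

We call these instances the *roundings* of $p$. An affine function that lies in $[0,\mu]$ on the roundings also lies in $[0,\mu]$ at $p$.

**Lemma 4.5.** *Let $y_0\in Z_j$, $\ell\ge1$ and $\kappa\ge256$. The set $Z'=\{z\in Z_j:\operatorname{dist}(z,y_0)\le\ell\}$ has a $(3,4\kappa+2)$-gauge of size $O(n^3)\,e^{O(\Phi(\ell,\kappa))}$.*

*Proof.* Write $J=\{j+1,\dots,n\}$, $\omega=v_j$ and $W=v(J)$. For $z\in Z'$, let $Y_1=z\setminus y_0$ and $Y_2=y_0\setminus z$. These are subsets of $J$ with at most $\ell$ elements each. If $f$ is affine with linear part $u$, then

$$f(z)=f(y_0)+u(Y_1)-u(Y_2).\tag{4}$$

Define two budgets,

$$b_{\rm in}=\omega-g([j]),\qquad b_{\rm out}=g([n]).$$

Every $y\in Z_j$ satisfies $v(y\cap J)<b_{\rm in}$ and $v(J\setminus y)\le b_{\rm out}$. Applying this to $z$ and $y_0$ shows that $Y_1$ and $Y_2$ are light under either budget. It also shows that $b_{\rm in}>0$.

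*Case 1: $b_{\rm out}<3\omega$.* Take $\mathcal F$ from Lemma 4.3 with budget $b_{\rm out}$, and let

$$G=\{y_0,[n]\}\cup\{[n]\setminus F:F\in\mathcal F\}.$$

Since $g([n]\setminus F)=b_{\rm out}-v(F)\in[0,3\omega)$, we have $G\subseteq Z_j^3$.

If $0\le f\le\mu$ on $G$, then $|u(F)|=|f([n])-f([n]\setminus F)|\le\mu$ for all $F\in\mathcal F$. Lemma 4.3 and (4) give $f(z)\le(2\kappa+1)\mu$.

*Case 2: $b_{\rm out}\ge3\omega$.* Here $W-b_{\rm in}=b_{\rm out}-\omega\ge2\omega$. Let $\alpha=b_{\rm in}/W\in(0,1)$. All points below have their first $j$ coordinates equal to 1, and we display only their coordinates in $J$. The points

$$p=\alpha\mathbf 1,\qquad p'=(\alpha+\omega/W)\mathbf 1$$

lie in the unit cube, with $g(p)=\omega$ and $g(p')=2\omega$.

If $\alpha\le1/2$, put $b=b_{\rm in}$ and $\sigma=1$. Otherwise put $b=b_{\rm out}$ and $\sigma=-1$. Take $\mathcal F$ from Lemma 4.3 with budget $b$. For $F\in\mathcal F$, define

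$$p_F=p+\frac\sigma2\Big(\mathbf 1_F-\frac{v(F)}W\mathbf 1\Big).$$

The vector in parentheses is orthogonal to $v$, so $g(p_F)=\omega$. The point $p_F$ also lies in the unit cube:

- If $\sigma=1$, then $v(F)/W\le\alpha$, so the coordinates lie between $\alpha/2$ and $\alpha+1/2\le1$.
- If $\sigma=-1$, then $b_{\rm out}=W-b_{\rm in}+\omega\le2(W-b_{\rm in})$. Hence $v(F)/W\le2(1-\alpha)$, and the coordinates lie between $\alpha-1/2\ge0$ and $1$.

Let $G$ consist of $y_0$ and the roundings of $p$, $p'$ and all the $p_F$. By Lemma 4.4, $G\subseteq Z_j^3$.

Suppose $0\le f\le\mu$ on $G$. The same bounds then hold at $p$, $p'$ and each $p_F$. Put $\lambda=u(J)/W$, and let $\xi=u-\lambda v$ on $J$. Direct calculation gives

$$f(p')-f(p)=\lambda\omega,\qquad f(p_F)-f(p)=\tfrac\sigma2\,\xi(F).$$

Thus $|\lambda|\omega\le\mu$, and $|\xi(F)|\le2\mu$ on $\mathcal F$. By Lemma 4.3, both $|\xi(Y_1)|$ and $|\xi(Y_2)|$ are at most $2\kappa\mu$. Since $|g(z)-g(y_0)|<\omega$, equation (4) yields

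$$f(z)=f(y_0)+\xi(Y_1)-\xi(Y_2)+\lambda\big(g(z)-g(y_0)\big)\le(4\kappa+2)\mu .\qquad\square$$

**Theorem 4.6.** *Let $h$ be a nonconstant linear classifier, let $d\ge1$, and let $B$ be the Hamming ball of integer radius $k$ about $x^a$, where $1\le k\le n$. Then $h$ has a $d$-certificate on $B$ of size $n^{O(1)}e^{O(\Phi(k,d))}$.*

*If $h$ has rational parameters, such a certificate can be found with probability at least $1-\delta$ in time $e^{O(\Phi(k,d))}$ times a polynomial in $n$, $\ln(1/\delta)$ and the encoded size of $h$.*

*Proof.* If $d<13\cdot256$, use $B$ itself. Its size is acceptable because

$$\ln|B|\le k\ln(en/k)\le3k\ln(1+n/k)\le3d^2\,\Phi(k,d).$$

Otherwise let $\kappa=d/13$ and $\ell=2k$. For each label and each nonempty slab $Z_j$, let $y_0\in Z_j$ be nearest to $x^a\cup[j]$, in the coordinates chosen for that label. Include the tests of the gauge from Lemma 4.5. Since $\Phi(2k,d/13)=O(\Phi(k,d))$, the total size is as claimed.

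Suppose $c$ agrees with $h$ on these tests, and $x\in B$ has $c(x)=\beta\ne h(x)$. Let $z$ be its lift, with $j$ the last feature added. Because $z$ and $x$ agree beyond feature $j$, we have $\operatorname{dist}(z,x^a\cup[j])\le k$. The same bound holds for $y_0$ by its choice, so $\operatorname{dist}(z,y_0)\le2k$. Lemma 4.1 gives

$$\operatorname{dist}(x,z)\le12\kappa+6<d.$$

For the running time, the only step not already explicit is finding $y_0$. Start from $x^a\cup[j]$. If $g<0$, add the heaviest missing features until $g\ge0$. If $g\ge v_j$, remove the heaviest features beyond $j$ until $g<v_j$; if that is impossible, the slab is empty. Each step changes $g$ by at most $v_j$, so we cannot jump over the slab. Since we use the heaviest available features, no shorter sequence of changes reaches it. □

### 4.3 Finding Low-Cost Instances

Algorithm 1, FINDNEARIMAC, combines these certificates with the Maass–Turán learner. Besides the cost function and the two examples, it takes a tolerance $d$ and a ball $B$ known to contain a negative instance of minimal cost. The choice $B=X$ is always valid. Each round either refutes the current hypothesis or confirms that its cheapest negative instance is good enough.

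**Algorithm 1** FINDNEARIMAC$(a,x^+,x^-,B,d)$

```
start the Maass–Turán learner
loop
  h ← the learner's current proposal
  if h mislabels x⁺ or x⁻ then
    give that instance to the learner
  else
    y ← a cheapest instance with h(y) = 0
    T ← a d-certificate for h on B
    query c on T ∪ {y}
    if all answers agree with h then
      return y
    end if
    give the learner an instance on which c and h differ
  end if
end loop
```

**Theorem 4.7.** *Let $c$ be any linear classifier on $\{0,1\}^n$, and suppose $x^+$ and $x^-$ are given. For every integer $d\ge1$, a deterministic adversary can find a negative instance with each of the following guarantees.*

1. *Under any $\Lambda$-Lipschitz cost, excess at most $\Lambda(1+\sqrt n)/2$, using $O(n^6\log n)$ queries.*
2. *Under any $\Lambda$-Lipschitz cost, excess less than $\Lambda d$, using $n^{O(1)}e^{O(n/d^2)}$ queries.*
3. *Under a uniform cost with $\mathrm{MAC}\le k$, where $1\le k\le n$, excess less than $d$, using $n^{O(1)}e^{O(\Phi(k,d))}$ queries.*

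*For uniform costs, a randomized adversary achieves (2) and (3) with probability at least $1-2^{-n}$, with running time bounded by the same expressions.*

*Proof.* Every round except the last supplies a counterexample, so there are $O(n^2\log n)$ rounds. The returned instance $y$ has been queried and is negative.

Let $x^*\in B$ be a negative instance of minimal cost. The final certificate provides an instance $z$ with $h(z)=0$ and $\operatorname{dist}(z,x^*)<d$. Therefore

$$a(y)\le a(z)\le\mathrm{MAC}(c,a)+\Lambda\operatorname{dist}(z,x^*).$$

For (1), use Theorem 4.2, which gives $\operatorname{dist}(z,x^*)\le(1+\sqrt n)/2$. For (2), use Theorem 4.6 with $k=n$. For (3), use it with the ball of radius $k$ about $x^a$.

Under a uniform cost, $y$ is found by making the most helpful changes under $h$ first. The claim about time follows from Theorem 4.6 and a union bound over the rounds. □

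The deterministic statements bound only the number of queries. For non-uniform linear costs with rational coefficients, the greedy knapsack rule finds a $y$ within $\Lambda$ of the cheapest. The randomized version of (2) is then equally efficient, up to a polynomial in the encoded size of $a$, and has excess less than $\Lambda(d+1)$. In (3), the adversary need not be told $k$, because the factor 2 algorithm of [10] supplies an adequate estimate.

We can now state the full trade-off.

**Theorem 4.8.** *For all sufficiently large $n$ and all integers $1\le d\le k\le n/4$,*

$$\ln Q(n,k,d)=\Theta\Big(\frac kd\ln\Big(1+\frac n{kd}\Big)+\ln n\Big),\qquad\ln Q(n,n,d)=\Theta\Big(\frac n{d^2}+\ln n\Big).$$

*Consequently, there is a constant $C$ such that, for $n^C\le q\le2^{n/C}$, the least excess that $q$ queries can guarantee under uniform costs is $\Theta(\sqrt{n/\log q})$.*

*Proof.* The upper bounds are Theorem 4.7.

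For the lower bound, write $Q=Q(n,k,d)$ and apply Theorem 3.2. If $k\ge n^{1/4}$, then $Q\ge n^{1/4}$. Otherwise $\Phi(k,d)\ge\ln(1+n/k^2)\ge\frac12\ln n$, so $Q\ge\frac23n^{1/58}-1$. In both cases $\ln Q=\Omega(\ln n)$. Once $Q\ge3$, we also have $Q^2\ge\frac32(Q+1)\ge e^{\Phi(k,d)/29}$. This proves the first formula.

For the second, take $k=\lfloor n/4\rfloor$. Then $Q(n,n,d)\ge Q(n,k,d)$, and

$$\Phi(k,d)\ge\frac kd\ln\Big(1+\frac1d\Big)\ge\frac{k\ln2}{d^2}.\tag{5}$$

The last assertion follows by solving the second formula for $d$. □

The formula has two regimes. When $kd\le n$, the term $\Phi$ is governed by the relative error $d/k$, up to a logarithm. When $kd\ge n$, it is $\Theta(n/d^2)$, and the optimal cost no longer matters. In particular, whenever $\mathrm{MAC}\ge\sqrt n/\epsilon$ under a uniform cost, Theorem 4.7(1) gives a factor of $1+\epsilon$ with a number of queries that does not depend on $\epsilon$.

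## 5 Recovering the Decision Boundary

Algorithm 1 queries its own output, so its hypothesis is only known to be adequate for the given cost function. We now ask whether one set of queries can locate the whole boundary.

Say that a classifier $h$ is *$d$-close* to $c$ if, for each label, every instance given that label by either classifier is within distance $d$ of an instance given that label by the other. Equivalently, corresponding classes are at Hausdorff distance at most $d$.

Suppose first that the adversary knows the sign of each weight, with a zero weight allowed either sign. After complementing features, all weights of $c$ are then non-negative. A certificate controls one direction of the Hausdorff distance. We obtain the other direction by also certifying $h$ on $2n$ faces of the cube.

**Theorem 5.1.** *Let $d\ge1$ be an integer. Given $x^+$, $x^-$ and the signs of the weights of a linear classifier $c$, a deterministic adversary can find a linear classifier that is $d$-close to $c$ using $n^{O(1)}e^{O(n/d^2)}$ queries. With no further queries, it can then produce, for any $\Lambda$-Lipschitz cost, a negative instance of excess at most $2\Lambda d$.*

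*If $2d+1\le n/4$, finding any $d$-close classifier with probability $2/3$ requires $\frac13e^{\Omega(n/d^2)}$ queries in the worst case.*

*Proof.* Run the Maass–Turán learner. Replace each proposal $h_0$ by the classifier $h$ obtained by setting its negative weights to zero. If $N$ is the set of affected features, then $h(x)=h_0(x\setminus N)\ge h_0(x)$.

A counterexample $x$ to $h$ yields one to $h_0$. If $c(x)=1$, use $x$ itself. If $c(x)=0$, use $x\setminus N$, which is negative because $c$ is monotone. It therefore suffices to give tests that imply $d$-closeness when they are passed. After checking $x^+$ and $x^-$, we may assume that $h$ is nonconstant.

First test a $d$-certificate for $h$ on $X$. Next, for each label $\beta$, choose the coordinates of Section 4.1 by complementing no features if $\beta=1$ and all features if $\beta=0$. The class $\beta$ is then closed under adding features, for both $h$ and $c$. For each $j\in[n]$, consider the face $X_j=\{x:x\supseteq[j]\}$.

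- If $h([j])=\beta$, test the instance $[j]$. Passing this test shows that $c=\beta$ throughout $X_j$.
- Otherwise $h$ is nonconstant on $X_j$. Test a $d$-certificate for the restriction of $h$ to $X_j$, on that whole face.

By Theorem 4.6, there are $n^{O(1)}e^{O(n/d^2)}$ tests. Suppose all are passed. The first certificate places every instance with $c=\beta$ within distance $d$ of one with $h=\beta$.

Conversely, let $h(x)=\beta$. Obtain $x'$ by adding the first $d$ missing features of $x$, or all of them if there are fewer. We claim that $c(x')=\beta$. If $x'=[n]$, this was tested with $j=n$. Otherwise let $j$ be the last feature added, so that $x'\in X_j$ and $g(x')\ge dv_j$. If $h([j])=\beta$, the claim is immediate. If not, observe that every instance of $X_j$ within distance $d$ of $x'$ has $g\ge0$. The certificate on $X_j$ then rules out $c(x')\ne\beta$. This proves that $h$ is $d$-close to $c$.

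Given a cost function, take the cheapest $y$ with $h(y)=0$ and return the instance $y'$ constructed in the same way for $\beta=0$. It is negative for $c$, and $a(y')\le a(y)+\Lambda d\le\mathrm{MAC}(c,a)+2\Lambda d$.

For the lower bound, use the classifiers of Section 3 with $k=\lfloor n/4\rfloor$ and with $2d+1$ in place of $d$. The instance $H$ is negative for $c_H$ and is at distance $2d+1$ from the negative class of $c_0$. No classifier is therefore $d$-close to both. An algorithm that succeeds with probability $2/3$ on each must, with the same random bits, have different runs on $c_0$ and $c_H$ with probability at least $1/3$. If it makes $q$ queries, Lemma 3.1 gives $q\,e^{-\Phi(k,2d+1)/29}\ge1/3$. Inequality (5) completes the proof. □

Without the signs, even a very coarse reconstruction is out of reach.

**Theorem 5.2.** *Suppose the signs are unknown and $d<(n-1)/8$. Given $x^+$ and $x^-$, finding a classifier $d$-close to a linear classifier with probability $2/3$ requires at least $\frac13e^{(n-1)/8}-1$ queries in the worst case.*

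*Proof.* Let $m=n-1$, and write $x=(x_1,\bar x)$. Let $c_*$ label $x$ negative exactly when $x_1=1$. For $z\in\{0,1\}^m$, let $c_z$ label $x$ negative exactly when

$$nx_1+\operatorname{dist}(\bar x,z)\ge n+m/4 .$$

This is a linear classifier. It differs from $c_*$ only where $x_1=1$ and $\operatorname{dist}(\bar x,z)<m/4$. For fixed $x$ and uniform $z$, Hoeffding's inequality bounds the probability of this event by $e^{-m/8}$.

The instance $(1,z)$ is negative for $c_*$ and is at distance at least $m/4>2d$ from the negative class of $c_z$. So no classifier is $d$-close to both.

Supply $x^+=\emptyset$ and $x^-=\{1\}$. This pair is valid for $c_z$ unless $c_z$ differs from $c_*$ at $x^-$. As in the previous proof, with probability at least $1/3$ the two classifiers must differ at $x^-$ or at one of the $q$ queries made against $c_*$. Hence $(q+1)e^{-m/8}\ge1/3$. □

Theorems 4.7 and 5.2 quantify an observation made in [10], that evasion can succeed on partial knowledge. With unknown signs, polynomially many queries find an instance within $O(\sqrt{n/\log n})$ changes of the optimal cost, while locating the boundary to within $n/9$ takes exponentially many.

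## 6 Conclusion and Future Work

Under uniform costs, a Boolean linear classifier can force a polynomially bounded adversary to waste on the order of $\sqrt{n/\log n}$ changes, and no more. Nearly equal weights already achieve this. Unknown signs and weights of very different magnitudes add at most a constant factor to the logarithm of the query complexity.

These are worst-case results, and we have run no experiments. We have not tried to optimize the polynomial factors or the constants in the exponent, which are far too large for practical use. What is the correct constant in front of $n/d^2$? Can excess $O(\sqrt n)$ be reached with nearly linearly many queries?

Our bound for Lipschitz costs is tight for the class as a whole, because the class contains the uniform cost. A particular non-uniform cost may permit a smaller excess, and we do not know how to read the best value from its coefficients. Finally, every certificate here relies on exact answers next to the decision boundary. It remains open how the trade-off changes when the classifier randomizes its answers there.
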